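# SHORTLIST: Exact Subteam Replacement in Randomly Perturbed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Subteam Replacement* asks for the $s$ people in a social network of size $n$ who best fill $s$ vacancies in a team of size $t$, as measured by a skill-labeled random walk kernel. The problem contains Clique, and exhaustive search examines up to $n^s$ subteams. We show that a little randomness in the network multiplies this exponent by roughly $s/t$, the fraction of the team being replaced.

Start from an arbitrary network and resample each tie not inside the old team with a small constant probability. Assume that (a) the kernel's decay factor is below a norm-based convergence bound by a constant margin, (b) each candidate's skills are relevant to a constant fraction of the team, and (c) $t$ is at least a large constant times $\log n$. Then our algorithm finds an *exactly optimal* subteam with probability $0.99$ in time $n^{O(1+(s^2/t)\log^2 s)}$. The Strongish Planted Clique Hypothesis rules out time $n^{o(s^2/t)}$ in this model, so under that hypothesis the exponent is optimal up to the factor $\log^2 s$. The same algorithm solves Densest $k$-Subgraph and Bisection exactly in polynomial time, with probability $0.99$, when edge weights are bounded and the vertices carry independent random weights of density $O(1/n)$.

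## I. Introduction

Teams often lose several members at once, for instance when a project group is reassigned. The newcomers must work well with the members who stay, and also with one another. Li, Pi, Wu and Tong [1] formalized this as *Subteam Replacement*: choose $s$ outsiders so that the repaired team has the largest random walk kernel with the original one.

The interaction among newcomers makes the problem hard, and [1] regards exhaustive search as unavoidable if the optimum is wanted. It proposes a greedy algorithm, REFORM, with a guarantee in terms of supermodular curvature. That guarantee is void as soon as one candidate contributes nothing alone but something in company. The experiments of [1] offer a clue, however. None of the fast algorithms tested found the optimum reliably, but they generally found it more often when $s/t$ was small.

This paper shows that $s/t$ governs the smoothed complexity of the problem. The reason is a competition between two scales. Noise in a candidate's ties to the remaining team moves the candidate's value by about $\sqrt t$, while the other newcomers can move it by about $s$. When $s\gg\sqrt t$, ranking candidates individually is not enough. Still, the noise thins out the candidates near the acceptance threshold. We guess a small sample of the optimal subteam, use it to classify the clear cases, and repeat on the shortlist that remains. The shortlist shrinks along with the estimation error, so the cost of a round does not grow as the accuracy improves. After $O(\log s)$ rounds the optimum can be identified exactly.

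Our contributions are the following. The first three use the perturbation model and assumptions (a)–(c), which Section II makes precise.

- **Exact Algorithm.** SHORTLIST finds an optimal subteam with probability $0.99$ in time $n^{O(1+(s^2/t)\log^2s)}$. This is polynomial for $s=O(\sqrt t/\log t)$.
- **Lower Bounds.** For $s=\Theta(t^\nu)$ with $1/2<\nu<1$, the Strongish Planted Clique Hypothesis excludes time $n^{o(s^2/t)}$. Randomized Gap-ETH excludes time $2^{o(s^2/t)}$ even when $n\le2t$. Under either hypothesis, tractability ends at $s=t^{1/2\pm o(1)}$.
- **Analysis of REFORM.** The greedy algorithm is itself exactly optimal with probability $1-O(s\log s\sqrt{(\log n)/t})$.
- **Other Noise Models.** The algorithm needs only one anti-concentration condition. We also verify it for sparse networks in which only existing ties are perturbed, and for quadratic objectives with random vertex weights (Section IV-B).

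## II. Problem Definition

**Table I. Symbols**

| Symbol | Meaning |
|---|---|
| $V$, $n$ | the people in the network, and their number |
| $A$, $L$, $W$ | tie weights, skill levels, skill pair relevance |
| $T$, $t$ | the original team, and its size |
| $S$, $s$ | the departing members, and their number |
| $R=T\setminus S$ | the remaining team |
| $C=V\setminus T$ | the candidates |
| $\mathbf e$ | the unit vector $\mathbf 1/\sqrt t$ |

The input follows [1].

1. The matrix $A\in[0,1]^{n\times n}$ is symmetric with zero diagonal.
2. The matrices $L$ and $W$ are nonnegative, and there are at most $n$ skills.
3. The sets $S\subset T$ satisfy $2\le s<t$ and $|C|\ge s$.

Put $\varphi_{ij}(u,v)=\max(L_{ui}L_{vj},L_{uj}L_{vi})$. For $u,v\in V$, let $M_{uv}$ be the symmetric $t\times t$ matrix with entries
$$M_{uv}[a,b]=A_{ab}\sum_{i\le j}W_{ij}\,\varphi_{ij}(u,v)\,\varphi_{ij}(a,b),\qquad a,b\in T.$$
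For a team $U$ of size $t$ and a decay factor $c>0$, the kernel of [1] is
$$\mathrm{Ker}(G_T,G_U)=t^{-4}\,\mathbf 1^\top\big(I-c\,[A_{uv}M_{uv}]_{u,v\in U}\big)^{-1}\mathbf 1 .$$

Norms are Euclidean or spectral. Let $\beta>0$ be a given upper bound on $\|M_{uv}\|$ for $u\ne v$, and fix constants $0<\rho<1$ and $\kappa\ge1$. A pair $(q,r)\in C\times R$ is *relevant* if $\mathbf e^\top M_{qr}\mathbf e\ge\beta/\kappa$. We use two assumptions.

- **(A1) Convergence.** $c\beta t\le\rho$.
- **(A2) Relevant skills.** Every candidate is in at least $t/\kappa$ relevant pairs.

Neither assumption restricts the ties of the candidates. For example, (A2) holds with $\kappa=\max(2,\kappa_0^5)$ and the least valid $\beta$ if $s\le t/2$, all skill levels lie in $[1,\kappa_0]$, and the largest weighted degree in $G_T$ is at most $\kappa_0$ times the average.

A *$\sigma$-perturbation* acts independently on each pair of people not both in $T$. With probability $\sigma$, it replaces the weight of the pair by a fair bit. It does not change the matrices $M_{uv}$.

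**Problem 1** (Smoothed Subteam Replacement).

**Given:** a $\sigma$-perturbation of an arbitrary instance satisfying (A1) and (A2);

**Find:** a set $X\subseteq C$ of size $s$ maximizing $\mathrm{Ker}(G_T,G_{R\cup X})$ in the perturbed network.

Running times count real arithmetic operations. Our main result is the following.

**Theorem 1.** *Fix $\rho,\kappa$ and $\sigma,\delta\in(0,1)$. There is $c_0>0$ such that the following hold for Problem 1 whenever $\ln n\le c_0t$.*

*(a) SHORTLIST returns an optimal subteam with probability at least $1-\delta$, in time*
$$n^{O(1+(s^2/t)\log^2s)}.$$

*(b) REFORM returns an optimal subteam with probability $1-O\big(s\log s\sqrt{(\log n)/t}\big)$.*

## III. Proposed Methodology

We first assign each candidate a score and show that few candidates are close to a tie. We then analyze greedy selection and present SHORTLIST. In this section, implied constants depend only on $\rho$.

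### A. Candidate Scores

We work in a slightly more general setting. For $u,v\in R\cup C$, let $B_{uv}$ be square matrices of a common order at most $n$, with
$$B_{vu}=B_{uv}^\top,\qquad B_{uu}=0,\qquad \|B_{uv}\|\le1.$$
Let $\mathbf e$ be a unit vector, let $t=|R|+s$ and $0\le\mu\le\rho/t$, and give each candidate a real bonus $z_q$. For $X\subseteq C$ with $|X|\le s$, define
$$f(X)=\sum_{q\in X}z_q+\sum_{j\ge1}\mu^{j-1}\sum_{u_0,\dots,u_j\in R\cup X}\mathbf e^\top B_{u_0u_1}\cdots B_{u_{j-1}u_j}\mathbf e. \tag{1}$$
Subteam Replacement is the case $B_{uv}=A_{uv}M_{uv}/\beta$, $\mu=c\beta$, $z=0$. Expanding the inverse shows that, on sets of any fixed size, the kernel is an increasing affine function of $f$.

Write $\gamma=1/(1-\rho)$ and $U=R\cup X$. For every $q\in R\cup C$, define the *field* $y_q=y_q(X)$ and the vector $x_q$ by
$$y_q=\sum_{u\in U}B_{qu}x_u,\qquad x_q=\mathbf e+\mu y_q. \tag{2}$$
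Since $\mu|U|\le\rho$, this system is a contraction. It has a unique solution, and that solution satisfies $\|x_q\|\le\gamma$ and $\|y_q\|\le\gamma t$. The *score* of a candidate is
$$h_q(X)=z_q+2\mathbf e^\top y_q+\mu\|y_q\|^2. \tag{3}$$

**Lemma 1** (Scores predict exchanges). *Let $X,X'\subseteq C$ have size at most $s$, and let $d=|X\triangle X'|$.*

*(a) On the ball of radius $\gamma t$, the score is a $2\gamma$-Lipschitz function of the field.*

*(b) $\|y_q(X)-y_q(X')\|\le\gamma^2d$, and hence $|h_q(X)-h_q(X')|\le2\gamma^3d$.*

*(c) We have*
$$f(X')\ge f(X)+\sum_{q\in X'\setminus X}h_q(X)-\sum_{q\in X\setminus X'}h_q(X)-\gamma^2d(d-1).$$

*Proof.* (a) The gradient is $2(\mathbf e+\mu y)$, of norm at most $2(1+\rho\gamma)=2\gamma$.

(b) Let $E=\max_q\|y_q(X)-y_q(X')\|$. Subtracting the two systems (2) gives $E\le\rho E+\gamma d$.

(c) By continuity we may assume $\mu>0$. Consider
$$\mathcal Q(w)=\sum_u\big(2\mathbf e^\top w_u-\|w_u\|^2\big)+\mu\sum_{u,v}w_u^\top B_{uv}w_v .$$
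On vectors supported on $U$ this is strictly concave. Its maximizer there is the restriction $x|_U$ of $x=x(X)$, and the maximum is
$$\sum_{u\in U}\mathbf e^\top x_u=|U|+\mu\Big(f(X)-\sum_{q\in X}z_q\Big).$$
Use $x|_{U'}$ as a trial vector for $U'=R\cup X'$. By (2),
$$\mathcal Q(x|_{U'})-\mathcal Q(x|_U)=\sum_{q\in X'\setminus X}\|x_q\|^2-\sum_{q\in X\setminus X'}\|x_q\|^2+\mu\sum_{u,v\in X\triangle X'}\pm\, x_u^\top B_{uv}x_v .$$
The last sum has absolute value at most $\gamma^2d(d-1)$. Substituting $\|x_q\|^2=1+\mu(h_q-z_q)$ gives (c). ∎

### B. Near Ties

**Definition 1.** Suppose the instance is determined by independent random variables $\omega_q$, $q\in C$, and that $f(X)$ depends only on those with $q\in X$. The instance is *$\lambda$-smooth* if the following holds. Take any candidate $q$, fix all the other variables, and let $\Phi$ be the maximum of $f$ over any nonempty family of $s$-sets containing $q$. Then, for every real $v$,
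$$\Pr(\Phi>v-1)+\frac sn\le e^\lambda\Big(\Pr(\Phi>v)+\frac sn\Big). \tag{4}$$
We write $\theta=s\lambda$.

For the rest of this section the instance is $\lambda$-smooth, and $X^*$ is the lexicographically first optimal $s$-set.

Let $I\subseteq C$ have size $k\le|C|-s$. Write $\mathrm{OPT}_I$ for the best value of an $s$-set disjoint from $I$. For $i\in I$, write $\mathrm{OPT}_{I,i}$ for the best value of an $s$-set meeting $I$ exactly in $\{i\}$. We call $I$ *$u$-tight* if
$$|\mathrm{OPT}_{I,i}-\mathrm{OPT}_I|\le u\qquad\text{for all } i\in I.$$
The next lemma extends the threshold argument behind isolation lemmas [6], [7] to several elements at once. It does not require $f$ to be linear in the noise.

**Lemma 2** (Joint isolation). *For $u\ge1$, the expected number of $u$-tight sets of size $k$ is at most $3\,[s(e^{3\lambda u}-1)]^k$.*

*Proof.* Fix $I$ and condition on the variables outside $I$. Then $\mathrm{OPT}_I$ is constant, and $\mathrm{OPT}_{I,i}$ depends only on $\omega_i$. Applying (4) at most $3u$ times gives
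$$\Pr\big(|\mathrm{OPT}_{I,i}-\mathrm{OPT}_I|\le u\big)\le(e^{3\lambda u}-1)\Big(\Pr(\mathrm{OPT}_{I,i}>\mathrm{OPT}_I)+\frac sn\Big).$$
Multiply over $i$, expand the product, and remove the conditioning. The probability that $I$ is tight is at most
$$(e^{3\lambda u}-1)^k\sum_{J\subseteq I}(s/n)^{k-|J|}\Pr(\mathcal E_{I,J}),$$
where $\mathcal E_{I,J}$ is the event that $\mathrm{OPT}_{I,i}>\mathrm{OPT}_I$ for all $i\in J$.

Now fix an outcome and a set $J'$ of size $k-j$. We claim that at most $s^j$ sets $J$ of size $j$, disjoint from $J'$, satisfy $\mathcal E_{I,J}$ with $I=J\cup J'$.

Suppose a proper subset $J_0$ of such a $J$ is known. Consider the lexicographically first best $s$-set avoiding $J'\cup J_0$. For $i\in J\setminus J_0$, its value is at least $\mathrm{OPT}_{I,i}>\mathrm{OPT}_I$. So one of its $s$ members lies in $J\setminus J_0$. Thus $J$ is specified by $j$ successive choices among $s$ options, which proves the claim.

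The lemma follows because $\sum_j\binom n{k-j}(s/n)^{k-j}s^j\le3s^k$. ∎

### C. Replacing One Member at a Time

The greedy algorithm starts from $\emptyset$ and adds, $s$ times, a candidate with the largest gain in $f$. For the kernel this is REFORM, whose pruning step discards only candidates with zero gain.

**Theorem 2.** *If $\theta\le1$, the greedy algorithm returns $X^*$ with probability $1-O(\theta\log s)$.*

*Proof.* Suppose it has built $Y\subsetneq X^*$ and next chooses $j\notin X^*$. Let $d=|X^*\setminus Y|$. For each $i\in X^*\setminus Y$, Lemma 1(c) gives
$$h_i(Y)\le f(Y\cup\{i\})-f(Y)\le f(Y\cup\{j\})-f(Y)\le h_j(Y\cup\{j\}).$$
By Lemma 1(b), $h_i(X^*)-h_j(X^*)\le6\gamma^3d$. Exchanging $i$ for $j$ in $X^*$ therefore loses at most $8\gamma^3d$, so $\{i\}$ is $8\gamma^3d$-tight.

Hence, for some power of two $p\le s$, at least $p$ singletons are $16\gamma^3p$-tight. By Lemma 2 and Markov's inequality, this has probability at most $3s(e^{48\gamma^3\lambda p}-1)/p=O(\theta)$ for each $p$. Sum over $p$. ∎

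### D. SHORTLIST: Replacing All Members Exactly

Increase $\lambda$ if necessary so that $\theta\ge2$. Fix an integer $k\ge4$, which controls the failure probability, and assume $|C|\ge s+k$. Set
$$\alpha=\frac{1+\rho}2,\qquad K_1=2\gamma(\gamma+4),\qquad K=8\gamma(K_1+\gamma+2).$$
The *scales* are the numbers $\varepsilon=s,\alpha s,\alpha^2s,\dots$, up to and including the first one below $1$. There are $O(\log s)$ scales, all at least $1/2$.

From now on $x_q,y_q,h_q$ refer to $X^*$. Members of $X^*$ are *insiders*, and the other candidates are *outsiders*. Rank the outsiders by score, and let $Q^*$ consist of the first $k-1$. Let $\tau^-$ be the score of the $k$-th, and let $\tau^+$ be the least insider score. Put $\bar\tau=(\tau^++\tau^-)/2$ and $\tau^*=\lfloor\bar\tau\rfloor$.

Optimality and Lemma 1(c) give $\tau^-\le\tau^++2\gamma^2$. Hence
$$h_q\ge\tau^*-2\gamma^2\ \text{ for } q\in X^*,\qquad h_q\le\tau^*+2\gamma^2\ \text{ for } q\in C\setminus(X^*\cup Q^*). \tag{5}$$

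Let $N(u)$ count the candidates with $|h_q-\tau^*|\le u$. For a scale $\varepsilon$, let $a(\varepsilon)$ be the least positive integer $a$ such that
$$N(2Kj\varepsilon)\le s\big(e^{a\lambda\varepsilon j^2}-1\big)\qquad\text{for all integers } j\ge1. \tag{6}$$
The right side is at least $a\theta\varepsilon\ge a$, so $a(\varepsilon)\le n$.

**Lemma 3** (Few borderline candidates). *With probability at least $1-8k2^{-k}$,*
$$\sum_\varepsilon a(\varepsilon)^3=O(k^9\log s).$$

*Proof.* Let $u\ge1$. The candidates counted by $N(u)$ have scores within $2u$ of $\bar\tau$. Take $k$ of them, all insiders or all outsiders. We claim that they form an $8\gamma^2k^2u$-tight set $I$.

- If they are insiders, then $\tau^+\le\bar\tau+2u$, so $\tau^-\ge\bar\tau-2u$. By Lemma 1(c), exchanging all of $I$, or all but one member, for top-ranked outsiders loses at most $4ku+4\gamma^2k^2$.
- If they are outsiders, then $\tau^-\ge\bar\tau-2u$, so $\tau^+\le\bar\tau+2u$. Exchanging the weakest insider for any one of them loses at most $4u+2\gamma^2$. Also $\mathrm{OPT}_I=f(X^*)$.

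In both cases $\mathrm{OPT}_I$ and all $\mathrm{OPT}_{I,i}$ lie in $[f(X^*)-8\gamma^2k^2u,\,f(X^*)]$, which proves the claim.

So if $N(u)\ge2k$, there are at least $(N(u)/2k)^k$ such tight sets. Put $b_0=24\gamma^2k^2\lambda u$, and note that $s(e^{b_0}-1)\ge1$. For $v\ge1$, Lemma 2 and Markov's inequality give
$$\Pr\big(N(u)>2kv\,s(e^{b_0}-1)\big)\le3v^{-k}.$$
By convexity, $2kv(e^{b_0}-1)\le e^{2kvb_0}-1$. With $a_0=48\gamma^2k^3$ we obtain
$$\Pr\big(N(u)>s(e^{a_0v\lambda u}-1)\big)\le3v^{-k}.$$

Apply this with $u=2Kj\varepsilon$ and with $vj$ in place of $v$, and sum over $j$. For $a_1=4Ka_0$ this yields $\Pr(a(\varepsilon)>a_1v)\le4v^{-k}$. Integrating gives $\mathbb E\,(a(\varepsilon)/a_1)^{k-1}\le4k$.

By Markov's inequality, the average of $(a(\varepsilon)/a_1)^{k-1}$ over the scales exceeds $2^{k-1}$ with probability at most $8k2^{-k}$. Otherwise, since $k-1\ge3$, the average of $a(\varepsilon)^3$ is at most $(2a_1)^3$. ∎

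Algorithm 1 maintains estimates $\hat y_q$ of the fields of the unknown set $X^*$.

> **Algorithm 1. REFINE: one trial**
>
> **Input:** the instance, a threshold $\tau$, and a set $Q\subseteq C$.
> **Output:** a subteam, or failure.
>
> 1. Set $\varepsilon=s$ and $\hat y_q=y_q(\emptyset)$ for all $q\in R\cup C$.
> 2. Set $\hat x_q=\mathbf e+\mu\hat y_q$, and compute scores $\hat h_q$ from $\hat y_q$ by (3).
> 3. Set $Y=\{q\in C\setminus Q:\hat h_q>\tau+K\varepsilon\}$. Form the shortlist $P=\{q\in C\setminus Q:|\hat h_q-\tau|\le K\varepsilon\}$, and set $d=\min(s,|P|)$.
> 4. If $\varepsilon<1$, return $Y$ together with a uniformly random $(s-|Y|)$-subset of $P$. Fail if there is no such subset.
> 5. Draw $a\in\{1,\dots,n\}$ with probability proportional to $2^{-a}$. Set $\Lambda=a\lambda\varepsilon+\ln(16a\theta)$ and $m=\lceil2\Lambda\gamma^2d^2/\varepsilon^2\rceil$.
> 6. Draw $u_1,\dots,u_m$ independently. Each is a blank with probability $1/2$, and is otherwise uniform in $P$.
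> 7. For all $q\in R\cup C$, compute
> $$\tilde y_q=\sum_{u\in R\cup Y}B_{qu}\hat x_u+\frac dm\sum_{i=1}^mB_{qu_i}\hat x_{u_i}.$$
> Blanks contribute zero, and the second term is omitted if $P=\emptyset$.
> 8. Let $\hat y_q$ be the projection of $\tilde y_q$ onto the ball of radius $\gamma t$. Replace $\varepsilon$ by $\alpha\varepsilon$ and go to line 2.

Throughout the trial, $\|\hat x_q\|\le\gamma$.

To analyze it, fix the instance and take $(\tau,Q)=(\tau^*,Q^*)$. A candidate is *misjudged* at scale $\varepsilon$ if
$$|\hat h_q-h_q|>\tfrac12\max\big(K\varepsilon,\ |h_q-\tau^*|\big).$$
The estimates are *good* at scale $\varepsilon$ if

1. $\sum_{u\in R\cup X^*}\|\hat x_u-x_u\|\le K_1\varepsilon$, and
2. at most $\varepsilon$ candidates are misjudged.

Allowing some misjudged candidates keeps a factor $\log n$ out of the sample size. Such errors can be repaired later, because $Y$ and $P$ are recomputed in every round.

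**Lemma 4** (Progress in one round). *Suppose the estimates are good at scale $\varepsilon$, and let $a=a(\varepsilon)$. With probability at least $\exp(-O(a^3\theta^2\log\theta))$, the following occurs. If $\varepsilon\ge1$, the new estimates are good at scale $\alpha\varepsilon$. If $\varepsilon<1$, the trial returns $X^*$.*

*Proof.* Write $b=a\lambda\varepsilon$, so that $sb=a\theta\varepsilon$ and $b\le a\theta$.

*The shortlist.* Suppose $q$ is not misjudged. If $|\hat h_q-\tau^*|>K\varepsilon$, then $h_q-\tau^*$ has the same sign as $\hat h_q-\tau^*$, and its absolute value exceeds $K\varepsilon/2\ge2\gamma^2$. By (5), the set
$$\tilde X=Y\cup(P\cap X^*)$$
therefore differs from $X^*$ only in misjudged candidates. So $|\tilde X\triangle X^*|\le\varepsilon$.

A member of $P$ that is not misjudged has $|h_q-\tau^*|\le2K\varepsilon$. Hence (6) gives
$$|P|\le s(e^b-1)+\varepsilon\le2s(e^b-1).$$
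Use $d\le|P|\le4sb$ when $b\le1$, and $d\le s$ when $b>1$. For nonempty $P$ this gives
$$\frac d\varepsilon\le\frac{8a\theta}{1+b},\qquad \frac{|P|}d\le2e^b. \tag{7}$$

*The last round.* If $\varepsilon<1$, then $\tilde X=X^*$. Line 4 chooses among at most $(e|P|/d)^d=e^{O(a\theta)}$ subsets, or just one if $P$ is empty. One of them yields $X^*$.

*An ideal sample.* Let $\varepsilon\ge1$. Line 5 draws $a(\varepsilon)$ with probability at least $2^{-a}$; assume that it does. For the moment, replace line 6 by an *ideal* law. Under this law, each draw equals each member of $P\cap X^*$ with probability $1/d$, and is otherwise blank. Then
$$\mathbb E\,\tilde y_q=\sum_{u\in R\cup\tilde X}B_{qu}\hat x_u,$$
which is within $(K_1+\gamma)\varepsilon$ of $y_q$.

Let $\zeta_q=\tilde y_q-\mathbb E\,\tilde y_q$, which is zero if $P$ is empty. Projection does not increase the distance to $y_q$, so the new estimate satisfies
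$$\|\hat y_q-y_q\|\le(K_1+\gamma)\varepsilon+\|\zeta_q\|. \tag{8}$$
A variance computation gives $\mathbb E\|\zeta_q\|\le\gamma d/\sqrt m\le\varepsilon$. Changing one draw changes $\|\zeta_q\|$ by at most $2\gamma d/m$. By the bounded differences inequality [20], for $j\ge1$,
$$\Pr(\|\zeta_q\|>2j\varepsilon)\le\exp\Big(-\frac{j^2\varepsilon^2m}{2\gamma^2d^2}\Big)\le e^{-\Lambda j^2}. \tag{9}$$

*Condition 1.* With probability at least $3/4$, we have $\mu\sum_{u\in R\cup X^*}\|\zeta_u\|\le4\varepsilon$. By (8), the new sum in condition 1 is then at most
$$\rho(K_1+\gamma)\varepsilon+4\varepsilon\le\alpha K_1\varepsilon,$$
since $(\alpha-\rho)K_1=\gamma+4$.

*Condition 2.* For a candidate $q$, let $j\ge1$ be the least integer with $|h_q-\tau^*|\le2Kj\varepsilon$. To be misjudged at scale $\alpha\varepsilon$, its score must be in error by more than
$$Kj\varepsilon/4\ge2\gamma\big((K_1+\gamma)\varepsilon+2j\varepsilon\big).$$
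By Lemma 1(a) and (8), this forces $\|\zeta_q\|>2j\varepsilon$. By (6) and (9), the expected number of misjudged candidates is at most
$$\sum_{j\ge1}sbj^2e^{bj^2}e^{-\Lambda j^2}=a\theta\varepsilon\sum_{j\ge1}j^2(16a\theta)^{-j^2}\le\frac\varepsilon8.$$
So with probability at least $3/4$ there are at most $\varepsilon/2\le\alpha\varepsilon$ of them. Under the ideal law, both conditions hold with probability at least $1/2$.

*The actual sample.* If $P$ is empty, the two laws agree. Otherwise, every outcome of a draw in line 6 has at least $d/(2|P|)$ times its ideal probability. The actual success probability is therefore at least $\frac12(d/2|P|)^m$. By (7) and $\Lambda\le(1+b)\ln(16a\theta)$,
$$m\ln\frac{2|P|}d\le\Big(\frac{128\gamma^2a^2\theta^2\Lambda}{(1+b)^2}+1\Big)\cdot2(1+b)=O(a^3\theta^2\log\theta).\qquad∎$$

> **Algorithm 2. SHORTLIST: exact subteam replacement**
>
> **Input:** a $\lambda$-smooth instance and an integer $k\ge4$.
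> **Output:** a subteam.
>
> 1. If $|C|<s+k$, try all of the at most $n^k$ subteams and return the best.
> 2. List the integers $\tau$ within $3\gamma^3s$ of $(h_i(\emptyset)+h_j(\emptyset))/2$ for some $i,j\in C$.
> 3. For each listed $\tau$ and each $(k-1)$-set $Q\subseteq C$, run REFINE $\lceil k\,s^{c_1k^9\theta^2\ln\theta}\rceil$ times, where $c_1=c_1(\rho)$ is a large constant.
> 4. Return the subteam found with the largest value of $f$.

**Theorem 3** (Correctness and time complexity). *On a $\lambda$-smooth instance with $\theta=s\lambda\ge2$, SHORTLIST returns an optimal set with probability at least $1-9k2^{-k}$. Its running time is*
$$n^{O(k)}\,s^{O(k^9\theta^2\log\theta)}.$$

*Proof.* By Lemma 1(b), the pair $(\tau^*,Q^*)$ is among those tried. The same lemma bounds the initial field errors by $\gamma^2s$ and the initial score errors by $2\gamma^3s\le Ks/2$. So the initial estimates are good at scale $s$.

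On the event of Lemma 3, apply Lemma 4 at each scale in turn. One trial with $(\tau^*,Q^*)$ returns $X^*$ with probability at least $s^{-c_1k^9\theta^2\ln\theta}$. All repetitions fail with probability at most $e^{-k}$. Each trial, and each evaluation of $f$ through (2), takes time polynomial in $n$ and $\theta$. ∎

## IV. Theoretical Evaluation

This section answers two questions.

- *Which networks are smooth?* We verify Definition 1 in three models.
- *Could another algorithm do better?* We prove two conditional lower bounds.

### A. Perturbed Networks

**Lemma 5** (Random ties are smooth). *Assume (A1). Suppose every candidate is in $D$ relevant pairs with weights $a_{qr}+g\xi_{qr}\in[0,1]$, where $0<g\le1$ and the $\xi_{qr}$ are independent fair bits. Let all other data be fixed. If $\ln n\le D/100$, the instance is $\lambda$-smooth with*
$$\lambda=O\Big(\frac\kappa g\sqrt{\frac{\log n}D}\Big).$$

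The proof is in the Appendix.

*Proof of Theorem 1.* Let $D=\lceil\sigma t/(2\kappa)\rceil$. By (A2) and the Chernoff bound, every candidate has at least $D$ resampled relevant pairs, except with probability $ne^{-\sigma t/(8\kappa)}$. For small $c_0$, this is at most $\min(\delta/2,1/n)$, and $\ln n\le D/100$.

Condition on the set of resampled pairs. Select $D$ resampled relevant pairs for each candidate, and condition on all other weights. Lemma 5 applies with $g=1$ and gives
$$\theta=O\big(s\sqrt{(\log n)/t}\big).$$
Part (b) follows from Theorem 2, and is vacuous if $\theta>1$. For part (a), replace $\theta$ by $\max(2,\theta)$ and choose $k\ge4$ with $9k2^{-k}\le\delta/2$. Theorem 3 gives the stated time, since $\log\theta=O(\log s)$. ∎

The proof uses no randomness in the ties among the candidates. Theorem 1 remains true if those ties are left unperturbed.

### B. Other Noise Models

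A $\sigma$-perturbation creates new ties. The next result leaves absent ties absent, so the network may be sparse.

**Corollary 1** (Sparse networks). *Fix $\rho,\kappa,\delta$ and $0<\sigma\le1/2$, and assume (A1). Suppose every existing tie between $C$ and $R$ joins a relevant pair and has weight $a_{qr}+\sigma\xi_{qr}$, with $a_{qr}\in[\sigma,1-\sigma]$ and independent fair bits $\xi_{qr}$. Suppose at least $s$ candidates have $D$ or more ties to $R$, where $D$ is at least a sufficiently large constant times $\ln n$. Then an optimal subteam can be found with probability at least $1-\delta$ in time $n^{O(1+(s^2/D)\log^2s)}$.*

*Proof.* Put $D'=\sigma D/(2\kappa\gamma^2)$. If $s>D'$, exhaustive search is fast enough, so assume $s\le D'$.

Suppose $i\in X^*$ has $D_i<D$ ties to $R$. Then some outsider $j$ has at least $D$ such ties. All blocks are nonnegative, so $h_j\ge2\sigma D/\kappa$, while $h_i\le2\gamma^2(D_i+s-1)$. Optimality and Lemma 1(c) give $h_j\le h_i+2\gamma^2$. Hence $D_i\ge2D'-s\ge D'$.

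We may therefore delete every candidate with fewer than $D'$ ties to $R$. The deleted set does not depend on the bits, so Lemma 5 and Theorem 3 apply to what remains. ∎

**Corollary 2** (Random vertex weights). *Let $B\in[-1,1]^{n\times n}$ be any symmetric matrix with zero diagonal. Let $z_1,\dots,z_n$ be independent, with densities at most $\phi/n$, where $\phi\ge2$. For any given $s$, a maximizer of*
$$\sum_{u,v\in X}B_{uv}+\sum_{q\in X}z_q\qquad\text{subject to } |X|=s$$
*can be found with probability at least $0.99$ in time $n^{O(\phi^2\log\phi)}$.*

*Proof.* The case $s\le1$ is trivial. Otherwise use (1) with $R=\emptyset$, $\mu=0$ and scalar blocks. The event $v-1<\Phi\le v$ confines $z_q$ to an interval of length one, so it has probability at most $\phi/n$. Thus (4) holds with $\lambda=\phi/s$, and Theorem 3 applies with $\theta=\phi$. ∎

This includes Densest $k$-Subgraph. It also includes Minimum and Maximum Bisection, because the degree terms of a cut can be absorbed into the $z_q$. For any fixed $\eta>0$, uniform vertex noise of width $\eta n$ thus makes all three exactly solvable in polynomial time, with probability $0.99$, on every graph.

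### C. Lower Bounds

We use two hypotheses, both for randomized algorithms.

The *Strongish Planted Clique Hypothesis* [13] concerns distinguishing $G(N,1/2)$ from the same graph with a planted clique of size $\lceil N^\eta\rceil$. It states that, for some $\eta\in(0,1/2)$, this cannot be done with error at most $1/3$ in time $N^{o(\log N)}$.

*Gap-ETH* [14], [15] concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It states that time $2^{o(N)}$ does not suffice to distinguish satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses. Standard linear-size reductions [16] give the form we need. There are constants $\Delta$ and $\eta>0$ such that the maximum cut of an $N$-vertex graph of degree at most $\Delta$ cannot be estimated within $\eta N$ in time $2^{o(N)}$.

**Theorem 4.** *Fix $\rho,\sigma\in(0,1)$ and $\nu\in(1/2,1)$. Consider algorithms that solve Problem 1 with probability at least $0.9$ on instances with $\kappa=2$, $s=\Theta(t^\nu)$ and $\ln n=o(t)$.*

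*(a) Under the Strongish Planted Clique Hypothesis, none runs in time $n^{o(s^2/t)}$. The hard instances have $\log n=\Theta(s^2/t)$.*

*(b) Under Gap-ETH, none runs in time $2^{o(s^2/t)}\mathrm{poly}(n)$, even when $n\le2t$.*

*Proof.* Take any graph on $C$ with weights in $[0,1]$, and let $w(X)$ be the total weight inside $X$. Add a team $T$ that forms a clique of unit weights and has no ties to $C$. Give everyone a single skill of level one, set $W=(1)$ and $\beta=t-1$, and choose $c$ so that $\mu=t^{-3}$.

For large $t$, (A1) and (A2) hold, and
$$f(X)=\sum_{u,v\in R\cup X}A_{uv}+O(1).$$
After the perturbation, this sum involves at most $st$ independent random weights. Apply Hoeffding's inequality and a union bound over the at most $(e|C|/s)^s$ subteams. With probability $1-o(1)$, every $f(X)$ is within $O(s\sqrt{t\ln(e|C|/s)})$ of a common constant plus $2(1-\sigma)w(X)$. An optimal subteam $X$ then satisfies
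$$w(X)\ge\max_{|X'|=s}w(X')-O\big(s\sqrt{t\ln(e|C|/s)}\big). \tag{10}$$

(a) Use the planted clique instance as the graph on $C$, with $N=|C|$. Take the least $t$ such that $s=\lfloor t^\nu\rfloor$ satisfies $s^2/t\ge c_2\ln N$. Here $c_2$ is a constant large enough that the error in (10) is at most $s^2/10$.

Both $s$ and $t$ are polylogarithmic in $N$. So in the planted case there is an $s$-clique, and $w(X)>0.35s^2$. In the other case, Hoeffding's inequality shows that with probability $1-o(1)$ every $s$-set has weight at most $s^2/4+s\sqrt{s\ln N}<0.3s^2$. We have distinguished the two cases in time $N^{o(\log N)}$.

(b) Take an $N$-vertex graph of degree at most $\Delta$. We first apply the classical embedding of $\ell_2$ into $\ell_1$ by random signs. Let $\partial$ be the signed edge–vertex incidence matrix. Let $\Gamma$ be a matrix of independent signs with $N'$ rows and one column per edge, and put $J=\Gamma\partial$. The entries of $J$ lie in $[-\Delta,\Delta]$.

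For $\chi\in\{\pm1\}^N$, each coordinate of $J\chi$ is twice a sum of $\mathrm{cut}(\chi)$ independent signs. Its expected absolute value is $\sqrt{8\,\mathrm{cut}(\chi)/\pi}+O(1)$. Changing one sign changes $\|J\chi\|_1$ by at most $4$.

Fix a small $\eta'>0$ and take $N'=\lceil8\Delta N/\eta'^2\rceil$. By the bounded differences inequality, $\|J\chi\|_1$ deviates from its mean by more than $\eta'N'\sqrt N$ with probability at most $2e^{-N}$. So with probability $1-o(1)$,
$$\Psi:=\max_{\psi\in\{\pm1\}^{N'},\,\chi\in\{\pm1\}^N}\psi^\top J\chi=N'\Big(\sqrt{8\,\mathrm{maxcut}/\pi}\pm2\eta'\sqrt N\Big).$$
For small enough $\eta'$, estimating $\Psi$ within $\eta'N'\sqrt N$ estimates the maximum cut within $\eta N$.

For each row and each column of $J$, create $b$ positive and $b$ negative candidates. Put $s=b(N+N')$, so that $|C|=2s$. A candidate of row $i$ and one of column $j$ get weight $\frac12\pm J_{ij}/(2\Delta)$, according to the product of their signs. All other pairs of candidates get weight $\frac12$. Then
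$$w(X)=\frac12\binom s2+\frac{b^2}{2\Delta}\,\psi^\top J\chi,$$
where $\psi_i,\chi_j\in[-1,1]$ are the signed counts of chosen candidates, divided by $b$.

The bilinear term is maximized at sign vectors, and every pair of sign vectors arises from an $s$-set. Hence (10) estimates $\Psi$ within $O(s\sqrt t/b^2)=O(N^2\sqrt t/s)$. This suffices when $s^2/t\ge c_3N$ for a large constant $c_3$.

Take the least $b$ for which this holds with $t=\lceil s^{1/\nu}\rceil$. Then $s^2/t=\Theta(N)$, and $n=t+2s\le2t$ is polynomial in $N$. The assumed algorithm would estimate the maximum cut in time $2^{o(N)}$. ∎

Without the perturbation, the construction at the start of this proof encodes $s$-Clique exactly, however large $t$ is. Assumptions (A1) and (A2) alone therefore do not make the problem easy.

## V. Related Work

**Team Replacement.** Kernel-based replacement of one member was introduced in [2]. The subteam problem, its kernel and REFORM are due to [1], whose guarantee uses the curvature of Bai and Bilmes [4]. GENIUS [3] replaces the kernel by learned embeddings and enumerates subteams within clusters. We know of no earlier exact algorithm for the kernel objective with a proved exponent $o(s)$ on perturbed worst-case networks.

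**Smoothed Analysis.** The framework is due to Spielman and Teng [5]. The threshold argument behind Lemma 2 goes back to the isolation lemma [6], and was developed for smoothed optimization in [7], [8]. Beier and Vöcking [7] characterize polynomial smoothed complexity for linear objectives through pseudopolynomial algorithms. Their route is unavailable for strongly NP-hard problems such as those of Corollary 2, where our exponent depends on the noise level. For MAX-$k$-CSP with random literal signs, a recent exact algorithm runs in time $(2-\epsilon)^n$ [21].

**Dense Optimization.** Guessing a sample of the optimal solution is the exhaustive sampling method of [9], [10], which gives additive approximations. Karpinski and Schudy [11] set clear-cut variables and recurse on the rest, to constant depth, to obtain approximation schemes. This is the closest precursor of our algorithm. Sampling also solves dense Max-Cut exactly under a stability assumption that gives every vertex a large margin [12]. Perturbed instances can have borderline candidates at every scale, and Lemmas 3 and 4 are what allow an exact solution in their presence.

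**Fine-Grained Hardness.** The planted clique hypothesis used here, and its consequences for Densest $k$-Subgraph, come from [13]. Golowich [17] proves lower bounds for additive approximation of free games, with a nearly quadratic dependence on $1/\epsilon$ in the exponent. The same kind of dependence underlies Theorem 4(b).

## VI. Conclusion

For perturbed networks satisfying (A1), (A2) and $\ln n\le c_0t$, we have (1) reduced the exponent of exact Subteam Replacement from $s$ to $O(1+(s^2/t)\log^2s)$, (2) shown under standard hypotheses that the term $s^2/t$ is necessary, and (3) identified a range in which REFORM is already exactly optimal.

The results are asymptotic and the constants are large, so they give no numerical guarantee for the very small teams tested in [1]. Two gaps remain. One is the factor $\log^2s$. The other is that, for networks of size polynomial in $t$, our lower bound is $2^{\Omega(s^2/t)}$ rather than $n^{\Omega(s^2/t)}$.

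## Appendix

**Proof of Lemma 5.** Let $p_j=2^{-D}\binom Dj$, $\ell=\ln n$ and $\lambda_0=100\sqrt{\ell/D}$. We first show that
$$p_j\le\lambda_0\Big(\sum_{i>j}p_i+\frac sn\Big)\qquad\text{for } 0\le j\le D. \tag{11}$$

If $j\ge D/2+\sqrt{\ell D}$, Hoeffding's inequality gives $p_j\le n^{-2}\le\lambda_0s/n$.

Otherwise, put $m=\lfloor\sqrt{D/\ell}/10\rfloor\ge1$. For $j\le i<j+m$ we have $i+1\le D/2+2\sqrt{\ell D}$, so
$$\frac{p_{i+1}}{p_i}=\frac{D-i}{i+1}\ge1-8\sqrt{\ell/D}.$$
Each of $p_{j+1},\dots,p_{j+m}$ is therefore at least $p_j/5$. Since $m\ge\sqrt{D/\ell}/20$, inequality (11) follows.

Now let $\omega_q\in\{0,1\}^D$ collect the bits of candidate $q$, and let $\Phi$ be as in Definition 1. Changing a bit from $0$ to $1$ raises the terms of (1) for the walks $qr$ and $rq$ by a total of at least $g'=2g/\kappa$. No other term decreases, so $\Phi$ rises by at least $g'$. Consequently
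$$\mathcal A=\{\omega_q: v-g'<\Phi\le v\}$$
is an antichain, and $\Phi>v$ at every point strictly above a member of $\mathcal A$. The use of antichains here follows Erdős [18], and the next step uses Lubell's random chain [19].

Generate $\omega_q$ by choosing a uniformly random maximal chain of the cube and, independently, a level $j$ with probability $p_j$. A fixed chain meets $\mathcal A$ in at most one level, and $\Phi>v$ at all higher levels. Applying (11) to each chain and averaging gives
$$\Pr(\Phi>v-g')+\frac sn\le(1+\lambda_0)\Big(\Pr(\Phi>v)+\frac sn\Big).$$
Iterating $\lceil1/g'\rceil$ times proves (4) with $\lambda=\lceil1/g'\rceil\lambda_0$. ∎
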